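\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Exit times of the power-law dynamic by optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power-law dynamic is a diffusion model of stochastic gradient descent near a local minimum. Chen, Du, Ma and Meng compared its first exit time with that of its discretization in dimension one. We prove their comparison theorem in a few lines, and in every dimension, by stopping the squared norm. For the Euler scheme, a second short argument improves both error terms by one power of the step size, so that they vanish on a fixed time interval. We also include a complete short proof of their ergodicity theorem.

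\medskip
\noindent\textbf{Keywords} stochastic gradient descent $\cdot$ power-law dynamic $\cdot$ first exit time $\cdot$ optional stopping
\end{abstract}

\section{Introduction}

Most large models in machine learning are trained by stochastic gradient descent (SGD). Its sampling noise can push the iterates out of the neighborhood of a local minimum, and one would like to know how long this takes.

A common approach is to replace SGD by a stochastic differential equation (SDE). Meng et al.\ \cite{MGCML} proposed an SDE whose noise covariance is quadratic in the state, the \emph{power-law dynamic}. Related equations for least squares are studied in \cite{JK,SP}. To draw conclusions about the algorithm, one must compare the exit times of the SDE with those of its discretization. Nguyen et al.\ \cite{NSGR} did so for additive heavy-tailed noise. For general diffusions, Bouchard, Geiss and Gobet \cite{BGG} obtained the $L^1$ convergence rate of the exit time of the Euler scheme.

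Chen, Du, Ma and Meng \cite{CDMM} showed that the power-law dynamic is ergodic for small learning rates. Their paper culminates in a comparison of exit times in dimension one \cite[Theorem 4]{CDMM}, which we regard as its main theorem. The proof adapts the strategy of \cite{NSGR}. It interpolates the discrete dynamic, couples it to the continuous one, and then needs three lemmas: a recursion for Wasserstein distances, a fourth moment bound for the running supremum, and an oscillation bound between grid points. We know of no other proof.

In this paper we show that none of these steps is needed. The theorem follows from one computation of a second moment at a stopping time. The device is the classical Lyapunov estimate of Kushner \cite{Ku}; our contribution is to observe that it yields the whole theorem. After fixing the notation (Section 2), we prove ergodicity in Section 3, using the same coupling as \cite{CDMM}. Section 4 contains the new proof of the main theorem and can be read directly after Section 2. That proof shows that the error allowed in \cite{CDMM} is generous. In Section 5 we therefore give an independent proof for the Euler scheme, again without auxiliary lemmas, whose error tends to zero with the step size. The results of \cite{CDMM} on stationary tails and on mean exit times are not discussed here.

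\section{Background and preliminaries}

\subsection{The continuous and the discrete dynamic}

Place a local minimum of the loss at the origin of $\R^d$. Let the symmetric matrix $H$ be the Hessian there, and let $\eta>0$ be the learning rate. The covariance of the gradient noise at $x$ is modeled by $(1+x^T\Sigma_Hx)\Sigma_g$, with $\Sigma_g$ and $\Sigma_H$ positive definite. The power-law dynamic is
\begin{equation}\label{sde}
dv_t=-Hv_t\,dt+\sigma(v_t)\,dB_t,\qquad
\sigma(x)=\sqrt{\eta(1+x^T\Sigma_Hx)}\;\Sigma_g^{1/2},
\end{equation}
where $B$ is a standard Brownian motion in $\R^d$. Its discretization with step size $\eps>0$ is
\begin{equation}\label{disc}
z_{k+1}=z_k-\eps Hz_k+\sqrt{\gamma}\,\sigma(z_k)\xi_k,\qquad 0<\gamma\le\eps,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors.

We keep the parameter $\gamma$ because two normalizations occur in \cite{CDMM}. The recursion (6.1) printed there has $\gamma=\eps^2$, which \eqref{disc} covers when $\eps\le1$. The interpolation (6.2) used in the proof there is that of the Euler scheme, $\gamma=\eps$.

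\subsection{Two inequalities for the coefficients}

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the Frobenius norm. Let $h$ be the operator norm of $H$, and set
\[
a:=\eta\operatorname{tr}\Sigma_g,\qquad c:=\lambda_{\min}(2H-a\Sigma_H).
\]
In the one-dimensional setting of \cite{CDMM} we have $H=h$ and $\sigma(x)^2=\eta(\sigma_0+\rho x^2)$, with $\sigma_0=\Sigma_g$ and $\rho=\Sigma_g\Sigma_H$. Then $a=\eta\sigma_0$, and $c=2h-\eta\rho$ is the constant called $c$ in \cite{CDMM}.

Since $\norm{\sigma(x)}^2=a(1+x^T\Sigma_Hx)$, we have
\begin{equation}\label{one}
-2\ip{x}{Hx}+\norm{\sigma(x)}^2\le a-c|x|^2 .
\end{equation}
This is all that the main theorem requires.

For Sections 3 and 5 we need a two-point version. The number $\sqrt{1+x^T\Sigma_Hx}$ is the length of the vector $(1,\Sigma_H^{1/2}x)$. The triangle inequality thus gives $\norm{\sigma(x)-\sigma(y)}^2\le a(x-y)^T\Sigma_H(x-y)$, and so
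\begin{equation}\label{two}
-2\ip{x-y}{H(x-y)}+\norm{\sigma(x)-\sigma(y)}^2\le -c|x-y|^2 .
\end{equation}
We have also shown that $\sigma$ is globally Lipschitz. Hence, for any square integrable initial value, \eqref{sde} has a unique strong solution, and its second moment is bounded on bounded time intervals.

\section{Ergodicity of the power-law dynamic}

In this section we recover \cite[Theorem 2]{CDMM}. The coupling is the standard one of \cite{CDMM,SP}. We shorten the estimates by means of \eqref{two} and write out the existence argument.

Let $p(t,x,\cdot)$ be the transition probability of \eqref{sde}, $P_t$ its semigroup, and $\W_2$ the quadratic Wasserstein distance. The constants of \cite{CDMM} are
\[
\theta=\lambda_{\min}(H),\qquad
\lambda=\sup_{x\ne y}\max_i\frac{\sum_j(\sigma_{ij}(x)-\sigma_{ij}(y))^2}{|x-y|^2},
\]
and the largest entry $g_{\max}$ of $\Sigma_g^{1/2}$ in an orthonormal eigenbasis of $H$.

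\begin{theorem}\label{erg}
(i) With $\kappa=\max\{c,\,2\theta-d\lambda\}$,
\[
\W_2(p(t,x,\cdot),p(t,y,\cdot))\le|x-y|e^{-\kappa t/2}\le|x-y|e^{(d\lambda-\theta)t}.
\]
(ii) If $c>0$, then \eqref{sde} has a unique stationary distribution $\pi$, and $p(t,x,\cdot)\to\pi$ exponentially fast in $\W_2$ for every $x$. This applies whenever $\eta<\theta/(d^2g_{\max}^2\operatorname{tr}\Sigma_H)$.
\end{theorem}

\begin{proof}
(i) Let $X$ and $Y$ solve \eqref{sde} with the same Brownian motion. The drift of $|X_t-Y_t|^2$ is the left side of \eqref{two} at $(X_t,Y_t)$. By \eqref{two} and the definitions of $\theta$ and $\lambda$, it is at most $-\kappa|X_t-Y_t|^2$. Thus $e^{\kappa t}|X_t-Y_t|^2$ is a nonnegative local supermartingale, and $\E|X_t-Y_t|^2\le e^{-\kappa t}\E|X_0-Y_0|^2$.

(ii) By the last inequality, $\nu\mapsto\nu P_t$ contracts $\W_2$ by the factor $e^{-ct/2}$. The laws with finite second moment form a complete metric space under $\W_2$ \cite[Theorem 6.18]{Vi}, so $P_1$ has exactly one fixed point $\pi$ among them. Each $\pi P_t$ is such a fixed point. Hence $\pi$ is stationary, and $\W_2(p(t,x,\cdot),\pi)\le e^{-ct/2}\W_2(\delta_x,\pi)$. If $\nu$ is any stationary law and $f$ is bounded and continuous, then $\nu(f)=\nu(P_tf)\to\pi(f)$ by dominated convergence, so $\nu=\pi$.

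Finally, the largest entry of a positive definite matrix bounds the absolute values of all its entries. Therefore $\operatorname{tr}\Sigma_g=\norm{\Sigma_g^{1/2}}^2\le d^2g_{\max}^2$, and the condition on $\eta$ gives $c\ge2\theta-a\operatorname{tr}\Sigma_H>\theta>0$.
\end{proof}

\section{First exit time: the comparison theorem}

From here on $v_0=z_0=0$, and
\[
\tau_r:=\inf\{t\ge0:|v_t|\ge r\},\qquad \bar\tau_r:=\inf\{k\ge0:|z_k|\ge r\}.
\]
The case $d=1$ of the next result is \cite[Theorem 4]{CDMM}, which asserts \eqref{main} with unspecified $E(\eps)=O(\eps^2)$ and $C(\eps,\eta)=O(\eps)$.

\begin{theorem}\label{comp}
Assume $c>0$. Let $\delta,\bar\delta>0$ with $\delta<r$, and let $K\ge1$ be an integer. Then
\begin{equation}\label{main}
\begin{split}
\P[\tau_{r-\delta}>K\eps]&-\frac{4}{3\delta^2}\frac{E(\eps)K}{c\eps}\;\le\;\P[\bar\tau_r>K]\\
&\le\P[\tau_{r+\delta+\bar\delta}>K\eps]+\frac{4}{3\delta^2}\frac{E(\eps)K}{c\eps}
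+1-\Big(1-\frac{C(\eps,\eta)}{\bar\delta^4}\Big)^K
\end{split}
\end{equation}
holds with $E(\eps)=\frac34bc\,\eps^2$ and $C(\eps,\eta)=0$, where $b:=a+r^2\max\{\eps h^2-c,\,0\}$.
\end{theorem}

\begin{proof}
Up to time $\tau_r$ the process $v$ is bounded, and by \eqref{one} the drift of $|v_t|^2$ is at most $a\le b$. It\^o's formula gives
\[
r^2\,\P[\tau_r\le K\eps]\le\E|v_{\tau_r\wedge K\eps}|^2\le bK\eps .
\]
On the event $\{k<\bar\tau_r\}$ we have $|z_k|<r$, so \eqref{one} and $\gamma\le\eps$ give
\[
\E\big[|z_{k+1}|^2-|z_k|^2\,\big|\,z_0,\dots,z_k\big]
=-2\eps\ip{z_k}{Hz_k}+\gamma\norm{\sigma(z_k)}^2+\eps^2|Hz_k|^2\le b\eps .
\]
Multiply by the indicator of this event, take expectations and sum over $k<K$:
\[
r^2\,\P[\bar\tau_r\le K]\le\E|z_{\bar\tau_r\wedge K}|^2\le bK\eps .
\]
Put $q:=\frac{4}{3\delta^2}\frac{E(\eps)K}{c\eps}=bK\eps/\delta^2$. As $\delta<r$, both exit probabilities are at most $q$. Since $\tau_r\le\tau_{r+\delta+\bar\delta}$, we conclude that
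\[
\P[\tau_{r-\delta}>K\eps]-q\;\le\;1-q\;\le\;\P[\bar\tau_r>K]\;\le\;1\;\le\;\P[\tau_{r+\delta+\bar\delta}>K\eps]+q .\qedhere
\]
\end{proof}

\begin{remark}
Nothing is lost in the hypotheses or the constants. The proof in \cite{CDMM} assumes $\max\{\eta\rho,\rho\}\le h\le1/\eps$ (see its Lemma 1). This implies $0<\eps h^2\le h\le c$, so that $b=a$ and
\[
E(\eps)=\tfrac34\,\eta\sigma_0(2h-\eta\rho)\,\eps^2,
\]
which does not depend on $K$, $r$, $\delta$ or $\bar\delta$. In \cite{CDMM}, $E(\eps)$ arises from a one-step error containing the term $\frac12\sigma_0(8\eta\rho+3h)\eps^2$. For $\eta\le1$ that term alone exceeds our $E(\eps)$.
\end{remark}

\begin{remark}
The proof works because an error of order $K\eps/\delta^2$ already dominates the probability that either dynamic leaves the ball of radius $r$. Such an error does not vanish as $\eps\to0$ with $K\eps$ fixed. For $\gamma=\eps^2$ this cannot be avoided. In that case the conditional increment above is at most a constant times $\eps^2$, so $\P[\bar\tau_r>K]\to1$. The nondegenerate diffusion $v$, on the other hand, leaves any given ball by time $K\eps$ with a fixed positive probability.
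\end{remark}

\section{First exit time: a vanishing error}

For the Euler scheme we now prove \eqref{main} with $E(\eps)=O(\eps^3)$ and $C(\eps,\eta)=O(\eps^2)$. We stop the squared distance between the two dynamics in place of their squared norms. Combining a monotonicity inequality such as \eqref{two} with a stopping time is an idea from Krylov's treatment of Euler approximations \cite{Kr}. As in \cite{CDMM,NSGR}, the motion between grid points is handled separately. We estimate it for the scheme, whose coefficients are frozen, so that only Brownian increments appear and no fourth moment of $v$ is needed.

\begin{theorem}\label{sharp}
In the setting of Theorem \ref{comp}, let $\gamma=\eps$ and $\eps h\le2$. Put $M:=\max_{|x|\le r}\norm{\sigma(x)}^2=a(1+r^2\lambda_{\max}(\Sigma_H))$. Then \eqref{main} holds with
\[
E(\eps)=\tfrac38h^2(M+h^2r^2\eps)\,\eps^3,\qquad C(\eps,\eta)=\min\{3M^2\eps^2,\ \bar\delta^4\}.
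\]
\end{theorem}

\begin{proof}
Take $\sqrt\eps\,\xi_k=B_{(k+1)\eps}-B_{k\eps}$. For $t=k\eps+u$ with $0\le u<\eps$, set
\[
U_t:=-uHz_k+\sigma(z_k)(B_t-B_{k\eps}),\qquad Z_t:=z_k+U_t,\qquad Y_t:=v_t-z_k .
\]
Then $Z$ is continuous, $Z_{k\eps}=z_k$, and $v_t-Z_t=Y_t-U_t$. By \eqref{two}, the drift of $|v_t-Z_t|^2$ is
\[
-2\ip{Y_t-U_t}{HY_t}+\norm{\sigma(v_t)-\sigma(z_k)}^2
\le-c|Y_t|^2+2h|U_t||Y_t|\le\frac{h^2}{c}|U_t|^2 .
\]
On $\{k<\bar\tau_r\}$, the conditional expectation of $|U_t|^2$ given the past at time $k\eps$ equals $u^2|Hz_k|^2+u\norm{\sigma(z_k)}^2\le(M+h^2r^2\eps)u$.

Consider the stopping times $S:=\eps(\bar\tau_r\wedge K)$ and $T:=\inf\{t:|v_t-Z_t|\ge\delta\}$. Up to $S\wedge T$ the difference $v-Z$ is bounded and the diffusion coefficients are square integrable, so the stochastic integral in It\^o's formula has mean zero. Therefore
\begin{equation}\label{close}
\P[T\le S]\le\frac{\E|v_{S\wedge T}-Z_{S\wedge T}|^2}{\delta^2}
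\le\frac{h^2K}{c\delta^2}\int_0^\eps(M+h^2r^2\eps)u\,du
=\frac{4}{3\delta^2}\frac{E(\eps)K}{c\eps}.
\end{equation}
If $T>S$ and $\bar\tau_r\le K$, then $|v_S|>|Z_S|-\delta\ge r-\delta$, so $\tau_{r-\delta}\le K\eps$. With \eqref{close}, this proves the lower bound.

For the upper bound, consider the independent events
\[
A_k:=\Big\{\sup_{0\le u\le\eps}\sqrt{M/a}\;\big|\sigma(0)(B_{k\eps+u}-B_{k\eps})\big|<\bar\delta\Big\},\qquad 0\le k<K .
\]
The centered Gaussian vector $G=\sqrt{M/a}\,\sigma(0)B_\eps$ satisfies $\E|G|^4\le3(\E|G|^2)^2=3M^2\eps^2$. By Doob's maximal inequality $\P[A_k^c]\le C(\eps,\eta)/\bar\delta^4$, and hence
\begin{equation}\label{osc}
\P\Big[\bigcup_{k<K}A_k^c\Big]\le1-\Big(1-\frac{C(\eps,\eta)}{\bar\delta^4}\Big)^K .
\end{equation}
Suppose that $\bar\tau_r>K$, that $T>S=K\eps$, and that every $A_k$ occurs. For $k\le K$ the matrix $\sigma(z_k)$ is then $\sigma(0)$ times a positive scalar of size at most $\sqrt{M/a}$. Since $c>0$, the matrix $H$ is positive definite, so $I-uH$ has operator norm at most $1$ for $0\le u\le\eps\le2/h$. Thus, for all $t=k\eps+u\le K\eps$,
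\[
|v_t|<|Z_t|+\delta\le|(I-uH)z_k|+|\sigma(z_k)(B_t-B_{k\eps})|+\delta<r+\bar\delta+\delta .
\]
This means that $\tau_{r+\delta+\bar\delta}>K\eps$. The upper bound follows from \eqref{close} and \eqref{osc}.
\end{proof}

\begin{remark}
For fixed $r$, $\delta$ and $\bar\delta$, the total error in Theorem \ref{sharp} is $O(K\eps^2)$, as against $O(K\eps)$ in \cite{CDMM}. It is linear in the time horizon $K\eps$ and tends to zero with $\eps$ when the horizon is fixed. The case relevant to SGD is $\eps=\eta\to0$. Then $M=O(\eta)$, and the error is $O(K\eta^3)$.
\end{remark}

\end{document}
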